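# Buyback Problem beyond Discrete Concavity: Loss Bounds in Terms of the Exchange Defect

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the buyback problem with an arbitrary monotone valuation function on a matroid of rank at most $m$. Fukuda, Shioura, and Tokuyama determined the optimal deterministic competitive ratio for M$^\natural$-concave valuations, but their guarantee can fail under arbitrarily small relative perturbations. We measure a valuation by its exchange defect, the amount by which it violates an exchange axiom. Given $m$, a bound $\delta$ on the defect, and the usual lower bound on the value per element, our deterministic algorithm attains their ratio up to an additive term $7m^2\delta$, regardless of the number of arrivals. With free cancellation, the worst-case additive loss is $\Theta(m^2\delta)$, even for randomized algorithms with a waiting list of any fixed size. Conversely, every valuation forces a loss of at least a quarter of its defect once linear terms are revealed online. The algorithm also handles non-uniform cancellation costs that are unknown in advance, a case left open in their paper.

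*Keywords:* buyback problem, discrete concave function, approximate exchange property, online discrete optimization, matroid

## 1. Introduction

In the buyback problem, an online algorithm selects elements and may later cancel them at a cost. Fukuda, Shioura, and Tokuyama [10] showed that discrete concave valuation functions admit the same deterministic competitive ratio as linear ones, and that their approach fails for submodular functions. In this paper, we ask how the performance of online algorithms depends on the extent to which discrete concavity is violated.

### 1.1. Model of Buyback Problem

A company interviews applicants $N=\{1,\dots,n\}$ in this order and does not know $n$. The feasible teams form the family $\mathcal F$ of independent sets of a matroid. The value of a team is given by a monotone nondecreasing function $v:\mathcal F\to\mathbb R$ with $v(\emptyset)=0$. We put $v(X)=-\infty$ for $X\notin\mathcal F$. An algorithm may evaluate $v$ on sets of applicants who have already arrived.

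Each applicant is hired or rejected on arrival, and the hired set must always be feasible. A hired applicant $i$ can be canceled at a cost $c_i\ge0$, which is revealed when $i$ arrives. Rejected and canceled applicants are *discarded* and cannot be recalled. If $B$ is the final team and $C$ is the set of canceled applicants, then the payoff is
$$\mathrm{ALG}=v(B)-\sum_{j\in C}c_j .$$
We compare it with $\mathrm{OPT}=\max_{X\in\mathcal F}v(X)$. When all costs are zero, we call $\mathrm{OPT}-v(B)$ the *loss*.

As in [10, 12], a number $\ell>0$ with $v(X)\ge\ell|X|$ for all $X\in\mathcal F$ is given; it is not needed when all costs are zero. Let
$$r^*(\ell,c)=1+\frac{c+\sqrt{c^2+4\ell c}}{2\ell}.$$

**Theorem 1.1** ([10, 12]). *If $v$ is M$^\natural$-concave and all costs equal a known $c>0$, then there is a deterministic algorithm with $\mathrm{OPT}\le r^*(\ell,c)\,\mathrm{ALG}$. No deterministic algorithm has a smaller ratio, even for a linear valuation on a matroid of rank one.*

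This result depends on M$^\natural$-concavity holding exactly. In Appendix A we take an assignment valuation with two jobs and change its values by a relative amount of at most $1/n$. For small $c$, the ratio of the algorithm of [10] then tends to $3/2$ instead of $1$, because every cancellation makes a small error and the errors add up.

### 1.2. Our Result

The *exchange defect* $\delta(v)$, defined in Section 2, is the additive slack with which $v$ satisfies an exchange inequality. It is finite for every valuation on a matroid. It is zero for M$^\natural$-concave functions, and at most $4\varepsilon$ for functions within $\varepsilon$ of an M$^\natural$-concave function.

#### 1.2.1. Buyback Problem with Arbitrary Monotone Valuations

Our main result is that errors can be kept from accumulating over time.

**Theorem 1.2.** *Suppose that $\ell$, an upper bound $m$ on the rank of $\mathcal F$, and a number $\delta\ge\delta(v)$ are given. There is a deterministic online algorithm, making $O(m)$ evaluations of $v$ per arrival, such that with $c=\max_i c_i$,*
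$$\mathrm{OPT}\le r^*(\ell,c)\,\mathrm{ALG}+7m^2\delta\qquad\text{and}\qquad \mathrm{OPT}\le\Big(r^*(\ell,c)+\frac{7m\delta}{\ell}\Big)\mathrm{ALG}.$$
*If all costs are zero, then its loss is at most $7m^2\delta$.*

The algorithm does not know $c$. For $\delta=0$, the theorem therefore gives the optimal deterministic ratio, in terms of $\ell$ and $c$, for non-uniform costs revealed online. No nontrivial bound for this case was known in [10, Sec. 5].

#### 1.2.2. Lower Bounds

The quadratic dependence on the rank is optimal, even in a more permissive model. An algorithm with *capacity $M$* may retain any $M$ applicants, feasible or not, and chooses a feasible team among them at the end. An ordinary algorithm is a special case with $M=m$.

**Theorem 1.3.** *Let $M\ge m\ge2$ and $\delta>0$. For every randomized algorithm with capacity $M$, there is an instance with zero costs, the constraint $|X|\le m$, and a monotone submodular valuation with $\delta(v)\le\delta$, on which the expected loss is at least $m^2\delta/15$.*

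These instances are very long. For ordinary deterministic algorithms, Appendix B gives a bound of the same order with only $O(m^2)$ arrivals.

The defect also matters for each individual valuation. Fix $v$ and $\mathcal F$, both known to the algorithm. Consider the zero-cost instances in which some subset of $N$ arrives in some order and the valuation is $v(X)+\sum_{i\in X}p(i)$, where $p(i)\ge0$ is revealed when $i$ arrives. Let $L(v)$ be the infimum, over ordinary randomized algorithms, of the worst expected loss on these instances.

**Theorem 1.4.** *Every monotone valuation $v$ on a matroid of rank $m$ satisfies*
$$\delta(v)/4\le L(v)\le 7m^2\delta(v).$$

Thus the defect determines the online loss up to a factor that depends only on the rank. In particular, under the constraint $|X|\le m$, we have $L(v)=0$ if and only if the restriction of $v$ to the $m$-element sets is a valuated matroid.

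### 1.3. Related Work

The buyback problem is due to Babaioff et al. [2] and Constantin et al. [7], who considered linear valuations and proportional costs. Kawase et al. [12] treated unit costs on a matroid, and [10] extended their result to M$^\natural$-concave functions [15], which include the gross substitutes valuations [9]. The rule of canceling only for a sufficient gain comes from this line of work. Our analysis follows [10] in bounding the gain of single exchanges with discarded elements.

For monotone submodular valuations and free cancellation, constant competitive ratios are known [4, 5, 6]. These guarantees do not tend to $1$ as the valuation approaches discrete concavity.

An approximate exchange property for sets of equal size was introduced, in multiplicative form, by Anari et al. [1], who used it to analyze random walks and offline local search. Our defect adapts their notion to independent sets. Oki and Sakaue [16] showed that the offline greedy algorithm for M$^\natural$-concave functions tolerates local errors, and Roughgarden et al. [17] studied welfare maximization with valuations close to gross substitutes. For determinants, online and streaming algorithms that store additional elements are given in [3, 18]. To our knowledge, no published online guarantee follows from approximate exchange alone while being independent of $n$.

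Theorem 1.4 is a quantitative online counterpart of the greedy characterization of valuated matroids by Dress and Wenzel [8]. Its proof exposes a violated inequality by a choice of prices, an idea that also underlies the maximal domain theorem of Gul and Stacchetti [11].

## 2. M$^\natural$-concave Functions and Exchange Defect

We write $X-i+j$ for $(X\setminus\{i\})\cup\{j\}$ and $t^+$ for $\max\{t,0\}$. For $B\in\mathcal F$, $x\in B$, and $y\notin B$, let
$$\tilde v(B,x,y)=v(B-x+y)-v(B)\in\mathbb R\cup\{-\infty\}.$$

The function $v$ is *M$^\natural$-concave* if, for all $X,Y\in\mathcal F$ and $i\in X\setminus Y$, the sum $v(X)+v(Y)$ is at most $v(X-i)+v(Y+i)$, or at most $v(X-i+j)+v(Y+i-j)$ for some $j\in Y\setminus X$.

We need this axiom only when the first alternative is unavailable. Call a triple $(X,Y,i)$ *admissible* if $X,Y\in\mathcal F$, $i\in X\setminus Y$, $Y+i\notin\mathcal F$, and $X$ spans $Y$ in the matroid. The last condition is automatic if $X$ is a base.

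**Definition 2.1.** The *exchange defect* $\delta(v)$ is the least $\delta\ge0$ with the following property.

**($\delta$-EXC)** For every admissible $(X,Y,i)$, there is $j\in Y\setminus X$ with
$$v(X)+v(Y)\le v(X-i+j)+v(Y+i-j)+\delta .$$

An M$^\natural$-concave function has defect zero, and changing all finite values by at most $\varepsilon$ changes the defect by at most $4\varepsilon$. The zero function on $\mathcal F$ is M$^\natural$-concave (see [10, Sec. 2]), so every defect is finite. Adding a linear function preserves the defect, and restricting the ground set does not increase it.

Under the constraint $|X|\le m$, the admissible triples are those with $|X|=|Y|=m$ and $i\in X\setminus Y$. In this case (0-EXC) is the axiom of valuated matroids.

## 3. Our Online Algorithm

Each hired element $x$ carries a *label* $a(x)$. The label will bound the gain from replacing $x$ with any discarded element. When $j$ is canceled, another element $x$ may have been almost as good a choice for cancellation. The slack in ($\delta$-EXC) then forces us to raise $a(x)$.

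To keep this from happening indefinitely, we bias the choice toward canceling older elements. A large bias protects the labels of old elements, but raises the labels of young elements substantially when an old one is canceled. We balance the two effects with *weights* $\gamma(x)\in(0,1]$. For the current team $B$, the bias of $x\in B$ is
$$\beta(x)=\sum_{y\in B,\ y\ge x}\gamma(y).$$
We also put $\lambda_i=\ell\,(r^*(\ell,c_i)-1)$, which is zero if $c_i=0$. To *hire* $k$ means to add it to the team with
$$a(k)=\lambda_k+(m+1)\delta,\qquad\gamma(k)=1.$$

**Algorithm RobustBP**

**Step 0:** Set $B=\emptyset$.

**Step 1:** For $k=1,\dots,n$, do the following.

[Case 1: $B+k\in\mathcal F$] Hire $k$.

[Case 2: $B+k\notin\mathcal F$] Put $g(x)=\tilde v(B,x,k)$ for $x\in B$. If $g(x)+\delta\le a(x)$ for all $x\in B$, then reject $k$ and put $a(k)=0$. Otherwise:

1. Choose $j\in B$ maximizing $g(j)-a(j)+\delta\beta(j)$.
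2. Compute $\Delta(x)=(1+\beta(j)-\beta(x))^+$ for all $x\in B-j$.
3. For each $x\in B-j$, increase $a(x)$ by $\delta\Delta(x)$. Multiply $\gamma(x)$ by $1+\Delta(x)$ if $x<j$, and by $1/2$ if $x>j$.
4. Cancel $j$ and hire $k$.

**Step 2:** Output $B$. $\square$

The weights stay in $(0,1]$. Indeed, $x<j$ implies $\Delta(x)\le1-\gamma(x)$, and $\gamma(x)(2-\gamma(x))\le1$. Hence any two biases differ by at most $m-1$.

At a cancellation, some $x$ satisfies $g(x)-a(x)>-\delta$. The choice of $j$ therefore gives
$$g(j)>a(j)-m\delta\ge\lambda_j+\delta. \tag{3.1}$$
In particular, the new team is feasible. By induction, the team $B_k$ after iteration $k$ is a maximal independent subset of $\{1,\dots,k\}$.

## 4. Analysis of Proposed Algorithm

In this section we prove Theorem 1.2. Labels never decrease, and the label of a discarded element no longer changes. Unless stated otherwise, $a(x)\ge0$ denotes the final label of $x$. Let $\lambda=\max_i\lambda_i$.

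### 4.1. Bounding the Optimal Value

We will derive the following bound.

**Lemma 4.1.** $\mathrm{OPT}\le v(B_n)+|B_n|(\lambda+7m\delta)$.

We use three lemmas, which are proved in Section 4.3. The first says that each discarding decision leaves a margin of $\delta$.

**Lemma 4.2.** *If $y$ is discarded in iteration $k$, then $B_k+y\notin\mathcal F$ and*
$$\tilde v(B_k,z,y)+\delta\le a(z)-a(y)\qquad(\forall z\in B_k).$$

This margin pays for one use of ($\delta$-EXC), so the inequalities can be chained without further error.

**Lemma 4.3.** *For $x\in B_n$ and $y\in N\setminus B_n$, it holds that $\tilde v(B_n,x,y)\le a(x)$.*

The third lemma bounds a label regardless of how many cancellations its element survives.

**Lemma 4.4.** *Every hired element $x$ satisfies $a(x)\le\lambda_x+(7m-5)\delta$.*

*Proof of Lemma 4.1.* Let $X\ne B_n$ be a base and let $y\in X\setminus B_n$. The triple $(X,B_n,y)$ is admissible. Hence some $x\in B_n\setminus X$ satisfies
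$$v(X)\le v(X-y+x)+\tilde v(B_n,x,y)+\delta\le v(X-y+x)+\lambda+7m\delta,$$
by Lemmas 4.3 and 4.4. The set $X-y+x$ is a base with one more element in common with $B_n$. By monotonicity, $\mathrm{OPT}$ is attained at a base. Starting from it, we reach $B_n$ in at most $|B_n|$ such steps. $\square$

This last argument is the approximate form of Murota's upper-bound lemma [13, Lemma 3.4]; see also [10, Prop. 4.2].

### 4.2. Analysis of Competitive Ratio

The next lemma, also proved in Section 4.3, controls the cancellations.

**Lemma 4.5.** $\sum_{j\in C}\lambda_j\le v(B_n)-\ell|B_n|$.

Put $r=r^*(\ell,c)=1+\lambda/\ell$. The definition of $\lambda_j$ gives $\lambda_j^2=c_j(\lambda_j+\ell)$, and hence
$$c_j=\lambda_j\cdot\frac{\lambda_j}{\lambda_j+\ell}\le\Big(1-\frac1r\Big)\lambda_j .$$
By Lemma 4.5,
$$\mathrm{ALG}\ge v(B_n)-\Big(1-\frac1r\Big)\big(v(B_n)-\ell|B_n|\big)=\frac{v(B_n)+\lambda|B_n|}{r}\ge\ell|B_n| .$$
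Together with Lemma 4.1, this yields
$$\mathrm{OPT}\le r\,\mathrm{ALG}+7m\delta|B_n|.$$
Since $|B_n|\le m$ and $|B_n|\le\mathrm{ALG}/\ell$, both inequalities of Theorem 1.2 follow. If all costs are zero, then $\lambda=0$, and Lemma 4.1 alone bounds the loss.

### 4.3. Proofs

#### 4.3.1. Proof of Lemma 4.2

We have $B_k+y=B_{k-1}+k\notin\mathcal F$. It suffices to prove the inequality for the labels at the end of iteration $k$. If $y=k$ is rejected, then it is exactly the rejection rule.

Suppose that $y=j$ is canceled. Write $a$ and $a'$ for the labels before and after the iteration. For $z\in B_{k-1}-j$, the choice of $j$ gives
$$\tilde v(B_k,z,j)+\delta=g(z)-g(j)+\delta\le a(z)-a(j)+\delta\big(1+\beta(j)-\beta(z)\big)\le a'(z)-a(j).$$
For $z=k$, inequality (3.1) gives
$$\tilde v(B_k,k,j)+\delta=-g(j)+\delta<(m+1)\delta-a(j)\le a'(k)-a(j).\qquad\square$$

#### 4.3.2. Proof of Lemma 4.3

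Fix $x\in B_n$ and let $S=B_n-x$. For $y\in N\setminus S$, put $\varphi(y)=v(S+y)-v(B_n)$. We show that
$$\varphi(y)+a(y)\le a(x), \tag{4.1}$$
which implies the lemma since $a(y)\ge0$.

Equality holds for $y=x$. All other elements of $N\setminus S$ are discarded, and we treat them by induction in the reverse order of discarding.

Let $y$ be discarded in iteration $k$. We may assume $\varphi(y)>-\infty$, so that $S+y$ is a base. Then $(S+y,B_k,y)$ is admissible, and some $z\in B_k\setminus S$ satisfies
$$v(S+y)+v(B_k)\le v(S+z)+v(B_k+y-z)+\delta.$$
By Lemma 4.2,
$$\varphi(y)\le\varphi(z)+\tilde v(B_k,z,y)+\delta\le\varphi(z)+a(z)-a(y).$$
Either $z=x$, or $z$ is discarded after iteration $k$. Hence (4.1) holds for $z$, and therefore for $y$. $\square$

#### 4.3.3. Proof of Lemma 4.4

It suffices to show that the sum of $\Delta(x)$ over all cancellations survived by $x$ is at most $6(m-1)$. Call such a cancellation *old* if $j<x$, and *young* if $j>x$. There are at most $m-1$ old cancellations, since each removes an element that was in the team when $x$ was hired.

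We first consider young cancellations. At each of them $\Delta(x)\in[0,1]$, so $\gamma(x)$ is multiplied by $1+\Delta(x)\ge2^{\Delta(x)}$. The weight $\gamma(x)$ starts at $1$, is halved at most $m-1$ times, and never exceeds $1$. Therefore
$$\sum_{\text{young}}\Delta(x)\le m-1. \tag{4.2}$$

We next consider old cancellations. For $y<z$ in the current team, let
$$d(y,z)=\beta(y)-\beta(z)=\sum_{w\in B,\ y\le w<z}\gamma(w).$$
For fixed $z$, the intervals $[d(y,z)-\gamma(y),\,d(y,z)]$ lie in $[0,\infty)$ and do not overlap. Hence, for $\theta\ge0$,
$$\sum_{y\in B,\ y<z}\gamma(y)\big(\theta-d(y,z)\big)^+\le\int_0^\infty(\theta-t)^+dt=\frac{\theta^2}{2}. \tag{4.3}$$

Consider the potential $\Phi=\sum_{y\in B,\,y<x}\gamma(y)\ge0$. It is at most $m-1$ when $x$ is hired, and afterwards it changes only at cancellations.

At a young cancellation, $\Delta(y)=(\Delta(x)-d(y,x))^+$ for $y<x$. By (4.3), $\Phi$ increases by at most $\Delta(x)^2/2\le\Delta(x)/2$.

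At an old cancellation, the weights of the elements $y<j$ increase by at most $1/2$ in total, by (4.3) with $z=j$ and $\theta=1$. The weight of $j$ disappears, and the weights between $j$ and $x$ are halved. Thus the change in $\Phi$ is at most $1/2-d(j,x)/2$.

Summing these changes and using (4.2), we obtain
$$\frac12\sum_{\text{old}}d(j,x)\le(m-1)+\frac{m-1}{2}+\frac{m-1}{2}.$$
At an old cancellation we have $\Delta(x)=1+d(j,x)$, so $\sum_{\text{old}}\Delta(x)\le5(m-1)$. Together with (4.2), this proves the lemma. $\square$

#### 4.3.4. Proof of Lemma 4.5

Let $\widehat B_k$ consist of $B_k$ and all elements hired in Case 1 after iteration $k$. The elements hired in Case 1 are exactly those that increase the rank of the arrived set, so $\widehat B_k$ is a base. We have $\widehat B_k=\widehat B_{k-1}$ unless iteration $k$ makes a cancellation.

Suppose that iteration $k$ cancels $j$. The triple $(\widehat B_{k-1},B_k,j)$ is admissible, and $B_k\setminus\widehat B_{k-1}=\{k\}$. Hence ($\delta$-EXC) and (3.1) give
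$$v(\widehat B_k)-v(\widehat B_{k-1})\ge v(B_k)-v(B_{k-1})-\delta\ge\lambda_j.$$
Summing over $k$ proves the lemma, since $\widehat B_n=B_n$ and $v(\widehat B_0)\ge\ell|B_n|$. $\square$

## 5. Lower Bounds

### 5.1. Proof of Theorem 1.3

We hide bonuses at $\Theta(m)$ nested levels. Each bonus becomes visible only after the algorithm has had to decide which elements to retain. An optimal set collects $\Theta(m^2)$ bonuses, whereas a suitably chosen exchange loses at most three units of value.

Let $h=\lfloor m/2\rfloor$. The ground set consists of the leaves of $m-h$ ordered trees of height $h$, listed from left to right, followed by $h$ extra elements. We identify each *node* $A$ with its interval of leaves and write $\operatorname{lev}(A)$ for its level. All singletons, including the extra elements, are nodes of level $0$.

For $q=h,h-1,\dots,1$, give each node of level $q$ exactly $5hM\nu_q$ children, where $\nu_q$ is the total number of nodes of level $q$. For each node $A$ of positive level, choose a child $s(A)$ independently and uniformly at random.

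For $Z\subseteq N$, let $Z[t]=|\{z\in Z\mid z>t\}|$. A node $A$ is *closed for $Z$* if $Z[\max A]\ge\operatorname{lev}(A)$, and *open for $Z$* otherwise. Descendants of a closed node are closed. Let $\mu(t)$ be the largest level of a node $A$ with $\max A=t$. Put $W=4mh+1$ and define
$$u(Z)=\sum_{t=1}^{n}W^t\sum_{q=0}^{Z[t]-1}(\mu(t)-q)^+,$$
$$b(Z)=\big|\{A\mid \operatorname{lev}(A)\ge1,\ A\text{ is closed for }Z,\ Z\cap s(A)\ne\emptyset\}\big|,$$
$$v(Z)=K\sqrt{|Z|}+u(Z)+b(Z).$$
Here $K$ is a constant so large that $v$ is monotone and submodular for every choice of $s$. The next lemma is proved in Section 5.3.

**Lemma 5.1.** *Under the constraint $|X|\le m$, we have $\delta(v)\le3$ for every choice of $s$.*

Let $Z^*$ consist of the $h$ extra elements and, from each tree, the leaf reached from the root by following $s$. This set maximizes $K\sqrt{|Z|}+u(Z)$ over the feasible sets, and $b(Z^*)=h(m-h)=\lfloor m^2/4\rfloor$.

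Now fix a node $A$ of level $q\ge1$. It is open for every subset of $\{1,\dots,\max A\}$. Hence the set retained just after the element $\max A$ has been processed is independent of $s(A)$. This set meets $s(A)$ with probability at most $M/(5hM\nu_q)$. If it does not, then neither does the output $B$.

Summing over all nodes gives $\mathbb E[b(B)]\le1/5$. The expected loss is thus at least $\lfloor m^2/4\rfloor-1/5\ge m^2/5$, and some fixed choice of $s$ attains this bound. Multiplying $v$ by $\delta/3$ proves Theorem 1.3. $\square$

### 5.2. Proof of Theorem 1.4

The upper bound follows from Theorem 1.2, since linear terms and restrictions do not increase the defect.

For the lower bound, suppose $\delta=\delta(v)>0$ and take an admissible triple $(X,Y,i)$ attaining the defect. For each $j\in Y\setminus X$, the differences $v(Y)-v(Y+i-j)$ and $v(X)-v(X-i+j)$, which may be $+\infty$, sum to at least $\delta$. Hence there is a real number $\pi_j$ with
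$$v(Y)-v(Y+i-j)+\pi_j\ge\delta/2,\qquad v(X)-v(X-i+j)-\pi_j\ge\delta/2. \tag{5.1}$$
For a large number $P$, put $p(i)=P$, $p(j)=P+\pi_j$ for $j\in Y\setminus X$, and $p(x)=2P$ for $x\in X-i$.

In the first instance, only the elements of $Y+i$ arrive. In the second, they arrive in the same order and are followed by the rest of $X$. Let $Z$ be the team after the elements of $Y+i$ have arrived.

Suppose $i\in Z$, and compare $Z$ with $Y$ in the first instance. Note that $Z\ne Y+i$. If $Z=Y+i-j$ with $j\in Y\setminus X$, then the loss is at least $\delta/2$ by (5.1). Otherwise $Z$ omits an element of $X\cap Y$ or two elements of $Y$, and the loss is at least $P-O(1)$.

Suppose $i\notin Z$, and compare the output with $X$ in the second instance. The output avoids $i$, and it has at most $|X|$ elements because $X$ spans $Y$. If it equals $X-i+j$ with $j\in Y\setminus X$, then the loss is at least $\delta/2$ by (5.1). Otherwise the loss is again at least $P-O(1)$.

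One of the events $i\in Z$ and $i\notin Z$ has probability at least $1/2$. Hence $L(v)\ge\delta/4$. $\square$

### 5.3. Proof of Lemma 5.1

Fix $m$-element sets $X,Y$ and $i\in X\setminus Y$. For $j\in Y\setminus X$, write $X'=X-i+j$, $Y'=Y+i-j$, and
$$\partial u=u(X')+u(Y')-u(X)-u(Y).$$
Define $\partial b$ likewise. We seek $j$ with $\partial u+\partial b\ge-3$. Since $0\le b\le mh$ on $m$-element sets, it is also enough to find $j$ with $\partial u\ge W/2$.

Call $t$ a *crossed cut* if $\min\{i,j\}\le t<\max\{i,j\}$. Only at crossed cuts do the counts $X[t]$ and $Y[t]$ change. There one count rises from some $p$ to $p+1$, and the other falls from some $q$ to $q-1$. The count of $X$ is the rising one exactly when $j>i$. The contribution of $t$ to $\partial u$ is
$$W^t\big[(\mu(t)-p)^+-(\mu(t)-q+1)^+\big]\ge-hW^t .$$
We use three properties that a crossed cut may have.

* It is *balancing* if $q>p$. Its contribution is then nonnegative.
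* It is *strict* if $q\ge p+2$ and $p<\mu(t)$. Its contribution is then at least $W^t$.
* It is *inert* if $q>\mu(t)$. Its contribution is then nonnegative, and no node ending at $t$ becomes open.

Note that $\mu(t)<\operatorname{lev}(A)$ whenever $\min A\le t<\max A$.

**[Case 1: some $t\ge i$ satisfies $X[t]<\mu(t)$ and $Y[t]\ge X[t]+2$]**

Let $j$ be the least element of $Y\setminus X$ greater than $t$. The cut $t$ is strict, and all later crossed cuts are balancing. Hence
$$\partial u\ge W^t-h\sum_{1\le t'<t}W^{t'}\ge W/2 .$$

**[Case 2: some node $A$ with $X\cap A=\{i\}$ is closed for $X$ and open for $Y$]**

Take the smallest such $A$. Every smaller node containing $i$ is then closed for both $X$ and $Y$. Let $t_0=\min A-1$, so that $X[t_0]\ge\operatorname{lev}(A)+1$.

Suppose first that $Y[t_0]<\operatorname{lev}(A)$. Then $t_0\ge1$ and $\mu(t_0)\ge\operatorname{lev}(A)$. Let $j$ be the largest element of $Y\setminus X$ with $j\le t_0$; it exists because $Y[t_0]<X[t_0]$. All crossed cuts are balancing and $t_0$ is strict, so $\partial u\ge W$.

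Suppose next that $Y[t_0]\ge\operatorname{lev}(A)$. Then $Y$ meets $A$, since $A$ is open for $Y$. Let $S\subseteq A$ be the smallest node that contains $i$ and meets $Y$, and let $j=\min(Y\cap S)$. Note that $j\notin X$.

Every crossed cut $t$ is inert. Indeed, if $j<i$, then the falling count is $X[t]\ge\operatorname{lev}(A)$. If $j>i$, then it is $Y[t]=Y[\min S-1]\ge\operatorname{lev}(S)$. Thus $\partial u\ge0$ and no node becomes open.

Consequently, a node $R$ can contribute negatively to $\partial b$ only if $s(R)$ contains exactly one of $i$ and $j$. In that case $R\subseteq S$.

* If $j\in s(R)$, then $R$ is closed for $X$ and $X$ misses $s(R)$. The gain of $X'$ offsets any loss of $Y'$.
* If $i\in s(R)$, then $Y$ misses $s(R)$, and $R$ is closed for $Y$ unless $R=A$. For $R\ne A$, the gain of $Y'$ offsets the loss of $X'$.

Hence $\partial b\ge-1$.

**[Case 3: neither Case 1 nor Case 2 holds]**

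Call the maximal nodes closed for both $X$ and $Y$ *atoms*. They partition $N$ into intervals. Let $I$ be the atom containing $i$, and put $\sigma(S)=|Y\cap S|-|X\cap S|$. We choose a node $J$ with $\sigma(J)>0$ as follows.

* If some node $S$ with $i\in S\subseteq I$ has $\sigma(S)\ge0$, take the smallest one. Its child containing $i$ has negative $\sigma$, so another child $J$ has positive $\sigma$.
* Otherwise $\sigma(I)<0$. If $Y[\max I]>X[\max I]$, let $J$ be the nearest atom to the right of $I$ with positive $\sigma$. If not, then $Y[\min I-1]<X[\min I-1]$, and we let $J$ be the nearest atom to the left of $I$ with positive $\sigma$.

From $J$, descend through children with positive $\sigma$ until an element $j\in Y\setminus X$ is reached.

Every crossed cut inside an atom is inert. Every crossed cut between two atoms is balancing, because the atoms strictly between $I$ and $J$ have $\sigma\le0$. Hence $\partial u\ge0$. If some crossed cut is strict, then $\partial u\ge W$ and we are done, so assume that none is.

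A node closed for both $X$ and $Y$ remains closed for both $X'$ and $Y'$. Within an atom, a node containing $i$ but not $j$ has $\sigma<0$, and a node containing $j$ but not $i$ has $\sigma>0$. By concavity of $\min\{1,\cdot\}$, the nodes closed for both sets therefore contribute nonnegatively to $\partial b$. So do the nodes open for both sets.

Call the remaining nodes *mixed*. Each mixed node contributes at least $-1$. A mixed node is not contained in an atom, so both it and its children are unions of atoms. We show that at most three mixed nodes contribute negatively.

*(a) Mixed nodes $A$ for which $\max A$ is crossed.* This cut is balancing and not strict. The two counts there are thus $\operatorname{lev}(A)-1$ and $\operatorname{lev}(A)$, and the exchange swaps them. Since counts are nonincreasing in $t$, no two such nodes are nested. Let $A_0$ be the leftmost one, and let $A$ be any other.

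The atoms in $(\max A_0,\max A]$ lie strictly between $i$ and $j$, so each has $\sigma\le0$. Their total $\sigma$ is zero, because $Y[t]-X[t]$ has the same value at both cuts. Hence each has $\sigma=0$, and so $\sigma(s(A))=0$. It follows that $A$ contributes zero. Only $A_0$ can contribute negatively.

*(b) Mixed nodes $A$ for which $\max A$ is not crossed.* A negative contribution requires that $s(A)$ contain exactly one of $i$ and $j$. At most one such $A$ contains both $i$ and $j$. Every other one contains only $\max\{i,j\}$. Suppose that two of the latter, $A\subsetneq A'$, contribute negatively.

If $j>i$, then both are closed for $Y$ and open for $X$. Hence
$$Y[\max A]\ge\operatorname{lev}(A')\ge X[\max A]+2,\qquad X[\max A]<\mu(\max A),$$
which is Case 1. If $j<i$, then both are closed for $X$ and open for $Y$, and $X\cap s(A')=\{i\}$. Since $i\in A\subseteq s(A')$, this is Case 2. Both are excluded.

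Thus at most one node of type (a) and two nodes of type (b) contribute negatively, and $\partial b\ge-3$. $\square$

## 6. Concluding Remarks

We have shown that, with free cancellation, the optimal worst-case loss for monotone valuations of defect at most $\delta$ on matroids of rank $m\ge2$ lies between $m^2\delta/15$ and $7m^2\delta$. With positive costs, the first term of the ratio $r^*(\ell,c)+7m\delta/\ell$ is optimal for deterministic algorithms when $\delta=0$. We have not determined the optimal joint dependence on $c$ and $\delta$.

The instances for Theorem 1.3 have length at least doubly exponential in $m$. Appendix B shows that short inputs do not help ordinary deterministic algorithms. We do not know whether randomization gives a subquadratic loss when $n$ is polynomial in $m$.

## Appendix A. Examples

**Example 1** (Perturbed assignment valuation). Let $m=2$. Suppose that applicant $t$ earns $n+t+t/n$ in the first job and $n-t+t/n$ in the second. The resulting assignment valuation is M$^\natural$-concave [10, Appendix A], and a pair $s<t$ has value $2n+t-s+(s+t)/n$.

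Obtain $v$ by adding $1$ to the value of every consecutive pair. Then $\delta(v)\le2$, we may take $\ell=n$, and
$$v(\{s,s+1\})<v(\{s,s+2\})<v(\{s+1,s+2\}).$$
For sufficiently small $c$, the algorithm of [10] always makes the best improving exchange. It therefore ends with $\{n-1,n\}$, whose value is below $2n+4$, whereas $v(\{1,n\})>3n$. On the same instance, Theorem 1.2 gives the ratio $r^*(n,c)+28/n$. $\square$

**Example 2** (Log-determinants). Let $v(X)=\ln\det(I+Q_X)$ under the constraint $|X|\le m$, where $Q_X$ is the principal submatrix indexed by $X$ of a positive semidefinite matrix $Q$. On $m$-element sets, $f=e^v$ satisfies
$$f(X)f(Y)\le m\sum_{j\in Y\setminus X}f(X-i+j)f(Y+i-j)\qquad(i\in X\setminus Y)$$
by [1, Lemma 26]. Hence $\delta(v)\le2\ln m$, regardless of $n$ and $Q$. $\square$

## Appendix B. A Lower Bound on Short Inputs

**Proposition B.1.** *Let $m\ge3$ and $\varepsilon>0$. For every ordinary deterministic algorithm, there is a zero-cost instance of rank $m$ with at most $m(m+1)/2$ elements, whose valuation is within $\varepsilon$ of an M$^\natural$-concave function with the same domain, and on which the loss is at least $(m^2-m-2)\varepsilon$.*

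*Proof.* We build an arc-weighted digraph on the elements, with all arcs directed forward in time. The first $m$ elements are its sources. Let $u(X)$ be the maximum weight of $|X|$ vertex-disjoint paths that start at sources and end in $X$, with trivial paths allowed. Put $u(X)=-\infty$ if no such paths exist. This function is M$^\natural$-concave, being a network transformation of the zero function on subsets of the sources [14, Sec. 9.6]. Let $\mathcal F$ be its effective domain.

All arc weights will be within $\varepsilon$ of $G=m^2\varepsilon$. Let $v(X)$ be $K|X|$ plus the value that $u(X)$ would have if all arcs entering $\max X$ had weight $G$. Here $K$ is large enough to make $v$ monotone and to make every non-base lose at least $G$. Then $v$ is within $\varepsilon$ of $K|X|+u(X)$. Moreover, we may fix the weights of the arcs entering an element after seeing the algorithm's response to it.

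After the sources arrive, we run phases $r=m,m-1,\dots,2$. Phase $r$ starts with $r$ *active* hired elements, which in the first phase are the sources. While at least two elements are active, a new element arrives with an arc from each active element.

If the algorithm holds fewer than $m$ elements or rejects the new one, then we stop, and its loss is at least $G-\varepsilon$. Otherwise feasibility forces it to cancel an active element $j$. We give weight $G-\varepsilon$ to the arc from $j$ and weight $G+\varepsilon$ to the other new arcs, and we deactivate $j$. When the phase ends, its last active element is deactivated, and its $r-1$ new elements become the active elements of the next phase.

If we never stop, there are $T=m(m-1)/2$ cancellations. Each increases the value of $u$ on the team by exactly $G-\varepsilon$, because the path to the new element must pass through the canceled one. Thus the output $B$ has $u(B)=T(G-\varepsilon)$.

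Within a phase, let $j_1,\dots,j_r$ be the active elements in order of deactivation, and let $e_1,\dots,e_{r-1}$ be the new elements. Each arc $(j_{t+1},e_t)$ has weight $G+\varepsilon$. Taken over all phases, these arcs form $m$ disjoint paths from the sources, some possibly trivial, of total weight $T(G+\varepsilon)$. The loss with respect to $v$ is therefore at least $2T\varepsilon-2\varepsilon$. $\square$
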